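# Sharing Convertibility Tests under Binders: A Counterexample, a Lower Bound, and a Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lazy, concurrent convertibility checker of Courant and Leroy shares evaluations through channels, and uses the identity of channels to share comparisons as well. We determine how far the sharing of comparisons can go, for the lambda-calculus with non-recursive defined constants and without η. First, identifying a comparison by its channels alone is unsound: as printed, the checker accepts two simply typed terms with different normal forms. Second, repairs that stay within the checker's rules are intractable. Deciding whether the rules can conclude from the values already computed is PSPACE-complete, and on some problems that need only $O(k)$ evaluation steps, any table of comparisons indexed by renamings leads to time at least $2^k$, under every schedule. Third, this barrier disappears if the checker may prove more than the rules do. We give a sound algorithm that finds every verdict the rules can derive, in time $O(h^2d)$ on a graph of computed values of size $h$ and binder depth $d$. The resulting lazy checker solves the hard problems above in polynomial time, although evaluation can still be exponential in general.

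## 1 Introduction

Proof assistants based on type theory must constantly decide whether two lambda-terms are convertible. The terms are stored as graphs, and a graph can stand for an exponentially larger tree. A checker therefore needs to share two kinds of work: evaluating a subterm, and comparing two subterms. For fully evaluated graphs the second problem is settled, since they can be compared in linear time [Condoluci et al. 2019].

Practical checkers avoid full evaluation. The checker of Courant and Leroy [2026], cited below as CL, keeps each application of a defined constant in both folded and unfolded form, and races the comparisons that this allows. Each evaluation runs once and publishes its result on a channel. To save comparisons, the checker succeeds at once when both sides are the same channel or the same application (CL, §5.2, §6.4, §7). Its authors also propose to create only one comparison process for each pair of channels (CL, §6.3). This would make the cost of comparing polynomial in the size of what has been evaluated.

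This paper asks whether that goal can be reached. The obstacle is that a comparison under binders also depends on a *renaming*, which records how the bound variables of the two sides have been paired. We prove three results.

1. **Ignoring the renaming is unsound** (Theorem 1). The identity shortcuts, as printed, make the checker accept non-convertible simply typed terms. So does sharing on pairs of channels, if the renaming is left out of the key.

2. **Respecting the renaming is intractable** (Theorems 2 and 3). Once the shortcuts are corrected, it is PSPACE-complete to decide whether the comparison rules can conclude from given values. Unconditionally, tabulating comparisons together with their renamings takes exponential time on problems that need only linearly many evaluation steps. Both bounds hold for simply typed terms over two fixed constants.

3. **A stronger checker is tractable** (Theorems 4 and 5). One record for each pair of channels is enough, provided that it stores bounds on a renaming instead of a Boolean. These records can be computed in polynomial time. They are sound, and they give every verdict that the rules give.

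There is no conflict between the last two results, because the new algorithm accepts some convertible terms earlier than the rules can. The lower bound shows that, unless P = PSPACE, every polynomial algorithm that finds all the verdicts of the rules must do so.

We treat the core language of CL, without η-conversion or inductive types. The results concern the published rules. We have not examined the accompanying Rocq development or OCaml implementations.

Section 2 explains the ideas on examples. Section 3 recalls the evaluator and the comparison rules. Section 4 gives the counterexamples and section 5 the lower bounds. Section 6 presents the new comparison algorithm, and section 7 analyses a lazy checker built on it. Sections 8 and 9 discuss related and further work.

## 2 Intuitions on sharing comparisons

Let $u$ be a closed term, and consider the definitions

$$\mathtt{at} := \lambda f.\,f\,u \qquad\qquad G := \lambda y.\,\mathtt{at}\,(\lambda w.\,y).$$

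Then $G$ is the identity function, while $\lambda z.\,\mathtt{at}\,G$ is a constant function. Let us compare them:

$$\begin{array}{rcll}
\lambda z.\,\mathtt{at}\,G &\overset?\approx& G\\
\mathtt{at}\,G &\overset?\approx& \mathtt{at}\,(\lambda w.\,y) &\text{pairing } z \text{ with } y\\
G &\overset?\approx& \lambda w.\,y &\text{comparing the arguments}\\
\mathtt{at}\,(\lambda w.\,y) &\overset?\approx& y &\text{pairing } y \text{ with } w\\
y &\overset?\approx& y &\text{unfolding } \mathtt{at}.
\end{array}$$

The body of $G$ is evaluated only once, so the same name $y$ appears on both sides. However, the left $y$ has been paired with $w$, and the right $y$ with $z$. A checker that trusts the identity of the two sides reaches a false conclusion.

A successful comparison of normal forms never enters the same binder at two different depths, since it would then equate a term with one of its proper subterms. Folded constants remove this protection: $\mathtt{at}\,G$ contains $G$, but its normal form need not.

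The obvious repair is to remember the renaming under which each comparison was made. Unfortunately, the same two subterms can be reached under exponentially many renamings, each of which calls for different unfolding decisions. A renaming can then store a truth assignment, and the search for a proof becomes a quantified Boolean formula.

The way out comes from the meaning of the terms. Suppose that two terms are convertible when $y$ is paired with $p$, and also when $y$ is paired with $q$ instead. Then they do not really depend on $y$, $p$ or $q$, and neither pairing is needed. More generally, we can *intersect* the renamings under which a comparison has succeeded, and keep a single one.

## 3 Evaluation and comparison

### 3.1 The evaluator

Terms are $t ::= x \mid \lambda x.t \mid t\,t \mid c$. Each constant $c$ has a closed definition that mentions only earlier constants. Reduction consists of β-steps and unfoldings of constants. It is confluent, and $\approx$ denotes the conversion that it generates. A *problem* consists of definitions and two closed terms, of total size $n$. We write $I$ for $\lambda x.x$, and $\mathtt{let}\ x=t\ \mathtt{in}\ u$ for $(\lambda x.u)\,t$.

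We recall the evaluator of CL, §4. An environment $e$ maps variables to channels, and a stack $s$ is a list of channels. There are three kinds of values.

- A *closure* $\langle x,t,e,y,\delta\rangle$ represents $\lambda x.t$. Its *body* $\delta$ is a channel that evaluates $t$ with $x$ bound to the fresh variable $y$.
- A *neutral value* $[y\ s]$ is a variable applied to arguments.
- A *constant value* $[c\ s]@\delta$ is a folded application, whose unfolding is evaluated on $\delta$.

A *heap* is a set of processes $\alpha\,!\,E$, one for each channel $\alpha$. We write $\mathtt{eval}\ t\ e$ for $\mathtt{reduce}\ t\ e\ \epsilon$. The initial heap evaluates the two input terms on two *root* channels, and the definition of each $c$ on a channel $K(c)$. The steps of a process $\alpha$ are as follows, where the processes after $\parallel$ are new.

$$\begin{array}{llcl}
(1)&\mathtt{reduce}\ (t\,u)\ e\ s&\to&\mathtt{reduce}\ t\ e\ (\beta\cdot s)\ \parallel\ \beta\,!\,\mathtt{eval}\ u\ e\\
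(2)&\mathtt{reduce}\ (\lambda x.t)\ e\ s&\to&\mathtt{apply}\ \langle x,t,e,y,\delta\rangle\ s\ \parallel\ \delta\,!\,\mathtt{eval}\ t\ (e+x\mapsto\gamma)\ \parallel\ \gamma\,!\,[y]\\
(3)&\mathtt{reduce}\ x\ e\ s&\to&\mathtt{apply}\ e(x)?\ s\\
(4)&\mathtt{reduce}\ c\ e\ s&\to&\mathtt{apply}\ ([c]@K(c))\ s\\
(5)&\mathtt{apply}\ \beta?\ s&\to&\mathtt{apply}\ v\ s\qquad\text{if }\beta\,!\,v\\
(6)&\mathtt{apply}\ v\ \epsilon&\to&v\\
(7)&\mathtt{apply}\ \langle x,t,e,y,\delta\rangle\ (\beta\cdot s)&\to&\mathtt{reduce}\ t\ (e+x\mapsto\beta)\ s\\
(8)&\mathtt{apply}\ [y\ s']\ s&\to&[y\ s'\cdot s]\qquad\text{if }s\ne\epsilon\\
(9)&\mathtt{apply}\ ([c\ s']@\delta)\ s&\to&[c\ s'\cdot s]@\gamma\ \parallel\ \gamma\,!\,\mathtt{apply}\ \delta?\ s\qquad\text{if }s\ne\epsilon
\end{array}$$

A *run* is a finite sequence of steps from the initial heap. We name each fresh channel or variable after the process that creates it and the number of steps that this process has made. Every process then goes through the same sequence of states in all runs. Runs differ only in how far each process gets.

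If a channel holds a value, its *children* are the channels $\delta$ and $s$ displayed in that value. The *visible graph* consists of the channels reachable from the roots through children. Its size $h$ counts channels and child links.

### 3.2 Scopes

When a channel $\alpha$ is created, we give it a *scope* $\mathrm{sc}(\alpha)$, which is a list of variables, and a term $\llbracket\alpha\rrbracket$.

Initial channels have the empty scope. A channel created by $\alpha$ inherits $\mathrm{sc}(\alpha)$, except that $\delta$ and $\gamma$ in step (2) receive $\mathrm{sc}(\alpha)\cdot y$. Thus the fresh variables form a forest, and scopes are paths from its roots. We write $y<z$ if $y$ is a proper ancestor of $z$. The *binder depth* $d$ is one plus the greatest length of the scope of a visible channel.

A channel created with $\mathtt{eval}\ t\ e$ denotes $t$ with each $x$ replaced by $\llbracket e(x)\rrbracket$. The channel $\gamma$ denotes $y$ in step (2), and $\llbracket\delta\rrbracket\,\llbracket s\rrbracket$ in step (9).

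**Lemma 1.** *In the heap produced by any run, the free variables of $\llbracket\alpha\rrbracket$ belong to $\mathrm{sc}(\alpha)$, and the following hold.*

1. *If $\alpha\,!\,\langle x,t,e,y,\delta\rangle$, then $\llbracket\alpha\rrbracket\approx\lambda y.\llbracket\delta\rrbracket$, and $\mathrm{sc}(\delta)=\sigma\cdot y$ for a prefix $\sigma$ of $\mathrm{sc}(\alpha)$.*
2. *If $\alpha\,!\,[y\ s]$, then $\llbracket\alpha\rrbracket\approx y\,\llbracket s\rrbracket$ and $y\in\mathrm{sc}(\alpha)$. If $\alpha\,!\,[c\ s]@\delta$, then $\llbracket\alpha\rrbracket\approx c\,\llbracket s\rrbracket\approx\llbracket\delta\rrbracket$. In both cases, the scopes of the children are prefixes of $\mathrm{sc}(\alpha)$.*
3. *The child relation is acyclic, and so is the relation "waits for the value of".*

*Proof.* For 1 and 2 we maintain a stronger invariant on the expression of each process $\alpha$. Read as a term applied to its stack, the expression is convertible with $\llbracket\alpha\rrbracket$. A value inside it satisfies 1 or 2, with the term read from that value in place of $\llbracket\alpha\rrbracket$. Every channel in it, other than the body of a closure, has a prefix of $\mathrm{sc}(\alpha)$ as its scope.

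Step (5) preserves this because it copies a value from a channel whose scope is a prefix of $\mathrm{sc}(\alpha)$. Step (7) is a β-step. The other steps preserve it by the definitions of scopes and denotations, which also give the claim on free variables.

For 3, say that $\alpha$ *mentions* the channels in its expression, and also $K(c)$ for each constant $c$ in it. This relation is initially acyclic, since the definitions are not recursive. A step of $\alpha$ adds edges only from $\alpha$ and from new channels. Those that do not lead to new channels lead to channels already reachable from $\alpha$ by a nonempty path. The only edge between new channels is from $\delta$ to $\gamma$ in step (2). Hence no cycle appears. ∎

### 3.3 The comparison rules

A *renaming* $\xi$ is a finite set of pairs of variables. The judgment $\alpha\sim_\xi\alpha':B$, where $B$ is $\mathsf T$ or $\mathsf F$, is derived in a given heap by the following rules. All but the last require both channels to hold values.

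- **lam.** For two closures with variables $y,y'$ and bodies $\delta,\delta'$, conclude $B$ from $\delta\sim_{\xi\cup\{(y,y')\}}\delta':B$.
- **var.** For $[y\ s]$ and $[y'\ s']$ with $(y,y')\in\xi$ and $|s|=|s'|$, conclude $\mathsf T$ if $s_i\sim_\xi s'_i:\mathsf T$ for all $i$, and $\mathsf F$ if $s_i\sim_\xi s'_i:\mathsf F$ for some $i$.
- **clash.** For any other two non-constant values, conclude $\mathsf F$.
- **unfold.** If $\alpha\,!\,[c\ s]@\delta$, conclude $B$ from $\delta\sim_\xi\alpha':B$. There is a symmetric rule for $\alpha'$.
- **const.** For $[c\ s]@\delta$ and $[c\ s']@\delta'$ with $|s|=|s'|$, conclude $\mathsf T$ if $s_i\sim_\xi s'_i:\mathsf T$ for all $i$.
- **refl.** Conclude $\alpha\sim_\xi\alpha:\mathsf T$ if $(y,y)\in\xi$ for all $y\in\mathrm{sc}(\alpha)$.

The first five rules are those that the algorithm of CL, §5, explores concurrently. The last is a corrected identity shortcut. A heap *proves* $B$ if $B$ is derivable for the two roots under the empty renaming. The soundness of the rules will follow from Theorem 4.

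A triple $(\alpha,\alpha',\xi)$ is *reachable* if it is obtained from the roots and the empty renaming by passing from conclusions to premises. Its *local renaming* is $\xi\cap(\mathrm{sc}(\alpha)\times\mathrm{sc}(\alpha'))$. An *alignment* is a set $\{(y_1,y_1'),\dots,(y_j,y'_j)\}$ with $y_1<\dots<y_j$ and $y'_1<\dots<y'_j$.

**Lemma 2.** *Let $(\alpha,\alpha',\xi)$ be reachable.*

1. *If $\alpha,\alpha'$ hold closures with variables $y,y'$, then no pair of $\xi$ has first component $y$ or second component $y'$.*
2. *The local renaming is an alignment.*
3. *The local renaming of a premise is obtained from that of the conclusion by adding $(y,y')$ in the case of* lam*, and restricting to the new scopes.*

*Proof.* List the pairs of $\xi$ in the order in which they were added. Their first components are the variables of the closures on a path from the left root to $\alpha$. Closures with the same variable have the same body, so by acyclicity no variable occurs twice on a path. The same holds on the right, which gives 1.

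By Lemma 1 and induction on the path, $\mathrm{sc}(\alpha)$ is a subsequence of the list of first components, and $\mathrm{sc}(\alpha')$ of the list of second components. This gives 2. Claim 3 follows from claim 1 and the shape of the scopes in Lemma 1. ∎

A checker is *conservative* if it runs the evaluator, in any order, and answers $B$ only when its current heap proves $B$. It may use any method to find this out. The algorithm of CL, §5, is conservative under every schedule once its identity shortcut is deleted.

To isolate the cost of comparing, we single out problems on which evaluation causes no difficulty. A problem is *$N$-tame* if:

- its size is at most $N$;
- some run of at most $N$ steps produces a heap that proves a verdict;
- every run of at most $N^2$ steps leaves a visible graph of size at most $N$.

## 4 Sharing that ignores renamings

CL has two identity shortcuts. One returns $\mathsf T$ on two constant values with the same unfolding channel (§5.2). The other returns $\mathsf T$ on two equal channels (§6.4, §7). Neither inspects $\xi$. In addition, §6.3 proposes to hash-cons comparison processes on their two channels, without saying what becomes of $\xi$.

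By round-robin scheduling we mean scheduling in passes, each of which gives one turn to every active process, as the queue of CL, §7, does.

**Theorem 1.** *In each of the following cases, there are non-convertible simply typed terms on which the algorithm of CL returns $\mathsf T$ under round-robin scheduling:*

*(a) it uses either identity shortcut, as printed;*

*(b) it uses neither shortcut, but shares comparison processes that have the same two channels, regardless of their renamings.*

*Proof.* Write $I^m(t)$ for $I\,(I\cdots(I\,t))$ with $m$ applications. Let $u=I^m(I)$, whose evaluation takes at least $m$ passes. We adapt the example of section 2 so that no correct answer can win the race:

$$\mathtt{id}:=\lambda x.x\qquad \mathtt{at}:=\lambda f.\,f\,u\qquad G:=\lambda y.\ \mathtt{let}\ b=\lambda p.\,p\,(\mathtt{id}\ y)\ \mathtt{in}\ \mathtt{at}\,(\lambda w.\,b).$$

These terms are simply typed, with $y$, $w$ and $u$ of type $o\to o$. The normal form of $G$ is $\lambda y.\lambda p.\,p\,y$, and that of $\lambda z.\,\mathtt{at}\,G$ is $\lambda z.\lambda p.\,p\,I$. We name fresh variables after their binders, and write $\delta_x$ for the body of the closure with variable $x$.

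(a) Compare $\lambda z.\,\mathtt{at}\,G$ with $G$.

1. The right side unfolds to the closure of $G$. Rule lam adds $(z,y)$ and leaves $\delta_z$ against $\delta_y$.
2. Both channels hold applications of $\mathtt{at}$. The branch that compares the arguments has $G$ on the left and $\lambda w.b$ on the right.
3. Since $K(G)$ is evaluated once, $G$ unfolds to the same closure as in step 1. Rule lam adds $(y,w)$ and leaves $\delta_y$ against $\delta_w$.
4. The channel $\delta_y$ holds $\mathtt{at}\,(\lambda w.b)$, which unfolds to the value of $b$. The channel $\delta_w$ holds that same closure. Rule lam adds $(p,p)$ and leaves $\delta_p$ against itself.
5. The shortcut on channels returns $\mathsf T$. Without it, rule var leads to comparing the value of $\mathtt{id}\ y$ with itself, and the shortcut on constant values returns $\mathsf T$.

This branch does not need the value of $u$. It reaches the root in a number of passes that is bounded independently of $m$.

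The only choice is at step 2. The other branches there unfold the left $\mathtt{at}$, and evaluate the body of $G$ afresh with $y$ bound to $u$. They meet neither a clash nor a shared value, and all end by comparing $u$ with $y$. For large $m$ they answer too late.

(b) Let $G'$ be a second constant with the same definition as $G$. Compare

$$\lambda g.\ g\ G\ \big(I^j(\lambda z.\,\mathtt{at}\,G)\big)\qquad\text{with}\qquad\lambda g.\ g\ G'\ G'.$$

The comparison of the first arguments pairs $y$ with $y'$. Every branch of it leads to $\delta_p$ against $\delta_{p'}$, and that process correctly returns $\mathsf T$. Choose $j$ so that this happens before the second left argument has a value.

The comparison of the second arguments then follows steps 1 to 4, with primes on the right. It reaches $\delta_p$ against $\delta_{p'}$, this time with $y$ paired with $w'$, and reuses the answer $\mathsf T$. As before, the competing branches wait for $u$, so it suffices to take $m$ large. ∎

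The Rocq theorem of CL, §8, holds of all runs of the relation that was formalized. That relation must therefore differ from the printed §5.2 on this point.

## 5 Sharing within the rules

By Lemma 2, derivability of a reachable judgment depends only on its local renaming. There are at most $\binom{2d}{d}\le 4^d$ alignments between two scopes. A table indexed by two channels and a local renaming is therefore a correct way to share comparisons, with at most $4^dh^2$ entries. We now show that an exponential dependence on $d$ is unavoidable for such tables, and that other data structures are unlikely to help.

### 5.1 Disjunction

Let $\underline2=\lambda f.\lambda x.\,f\,(f\,x)$. We use two constants and one family of terms:

$$\mathtt{or}:=\lambda w.\lambda a.\lambda f.\,f\,w\qquad \mathtt{drop}:=\lambda b.\lambda v.\,v\,\underline2\qquad W_M=\lambda v.\ \underbrace{v\,(v\cdots(v}_{M}\ I))\ I.$$

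The term $W_M$ is a small normal form, but it is expensive to apply. This is a classical example of the limits of weak evaluation; see Asperti [2017].

**Lemma 3.** *A process that applies $W_M$ to $\underline2$ has no value after a run of fewer than $2^M$ steps.*

*Proof.* Let $f_0$ be the closure of $I$, and $f_{j+1}$ the closure of $\lambda x.\,f\,(f\,x)$ with $f$ bound to $f_j$. The process in question applies $f_M$ to one argument. We claim that a call of $f_j$ on a channel $\beta$ returns only after $\beta$ has a value, and after it has caused $2^j$ calls of $f_0$.

This is clear for $j=0$. A call of $f_{j+1}$ creates a new channel $\beta_1$ for $f\,x$, and calls $f_j$ on it. By induction it needs the value of $\beta_1$. That value requires a second, separate call of $f_j$, which needs the value of $\beta$. ∎

In a context where $w$ is let-bound to $W_M$, define

$$a\vee b\ =\ \mathtt{or}\ w\ a\ (\mathtt{drop}\ b).$$

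This term evaluates to a folded application of $\mathtt{or}$. It unfolds to a folded application $\mathtt{drop}\ b\ w$. The unfolding channel of the latter applies $W_M$ to $\underline2$, and we call that channel *slow*.

In the problems below, the two roots have no visible channel in common, so refl never applies. Each side has its own copy of $W_M$.

**Lemma 4.** *Suppose that slow channels have no value, and that all other visible channels have one. Then $\mathsf T$ is derivable for $a\vee b$ against $a'\vee b'$ if and only if it is derivable, under the same renaming, for $a$ against $a'$ or for $b$ against $b'$. Every derivation of the former contains a derivation of one of the latter. Moreover, $\mathsf T$ is not derivable for a disjunction against a neutral value.*

*Proof.* No rule applies to a pair that contains a slow channel. A derivation for two disjunctions must therefore use const, after some unfoldings, either on $\mathtt{or}$ or on $\mathtt{drop}$.

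On $\mathtt{or}$, the premises compare $w$ with $w'$, $a$ with $a'$, and $\mathtt{drop}\ b$ with $\mathtt{drop}\ b'$. On $\mathtt{drop}$, they compare $b$ with $b'$ and $w$ with $w'$. The premise on $w,w'$ is always derivable, since it compares two copies of a closed normal form. So is the premise on $\mathtt{drop}\ b$ and $\mathtt{drop}\ b'$, after unfolding both sides.

Against a neutral value only unfold applies, and it leads to a slow channel. ∎

### 5.2 Quantifiers

Let $\Phi=Q_1x_1\cdots Q_kx_k.\,\varphi$, where $\varphi$ is built from literals with binary $\wedge$ and $\vee$. Deciding the truth of such formulas is PSPACE-complete [Stockmeyer and Meyer 1973]. Take $M=|\Phi|\ge k$.

We use four variables named $g,\ell,0,1$. In terms, we write $a\wedge b$ for $g\,a\,b$, and $\Lambda y.t$ for $\ell\,(\lambda y.t)$. Let $\circ_i$ be $\wedge$ if $Q_i=\forall$, and $\vee$ if $Q_i=\exists$.

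The term $A_k$ is $\varphi$ with both $x_i$ and $\neg x_i$ replaced by $y_i$. The term $A'_k$ is $\varphi$ with $x_i$ replaced by $p_i$ and $\neg x_i$ by $q_i$. For $i=k,\dots,1$, put

$$\begin{aligned}
A_{i-1}&=\mathtt{let}\ a=\Lambda y_i.\big(\mathtt{let}\ m=A_i\ \mathtt{in}\ m\vee\Lambda z_i.(m\vee0)\big)\ \mathtt{in}\ \ a\circ_i\Lambda\bar z_i.(0\vee a),\\
A'_{i-1}&=\mathtt{let}\ b=\Lambda p_i.\big(1\vee\Lambda q_i.(A'_i\vee1)\big)\ \mathtt{in}\ \ b\circ_i b.
\end{aligned}$$

The problem $\Pi_\Phi$ compares $\lambda g.\lambda\ell.\lambda0.\lambda1.\ \mathtt{let}\ w=W_M\ \mathtt{in}\ A_0$ with the same term built on $A'_0$.

This problem has size $O(|\Phi|)$, and it is simply typed. Give all the formula-like terms the type $\tau=o\to o$. Then $\underline2$ has type $\nu=(\tau\to\tau)\to\tau\to\tau$, and $W_M$ has type $\nu\to\tau$. The types of $g$, $\ell$ and the two constants follow.

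Let $H_\Phi$ be the heap obtained by evaluating every visible channel that is not slow, together with the channels that these wait for. The body of a `let` is evaluated once, by applying its closure, and this closure is not visible. The body of a $\Lambda$ is evaluated once, on its body channel. Each disjunction adds a constant amount of work, and each copy of $W_M$ adds $O(M)$. Hence $H_\Phi$ is reached in $O(|\Phi|)$ steps, and its visible graph has size $O(|\Phi|)$. We may identify the binders and subterms above with their unique visible variables and values.

By Lemma 3 and the determinism of processes, we have:

> (∗) After any run of fewer than $2^M$ steps, the visible graph is part of that of $H_\Phi$. Every derivation for the roots is then also a derivation in $H_\Phi$.

For an assignment $\mu$ to $x_1,\dots,x_i$, let $\xi_\mu$ pair $g,\ell,0,1$ with their counterparts on the right, and contain for each $j\le i$

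$$(y_j,p_j),\ (z_j,q_j)\ \text{ if }\mu(x_j)\text{ is true},\qquad(\bar z_j,p_j),\ (y_j,q_j)\ \text{ otherwise}.$$

**Lemma 5.** *In $H_\Phi$, the judgment $A_i\sim_{\xi_\mu}A'_i:\mathsf T$ is derivable if and only if $Q_{i+1}x_{i+1}\cdots Q_kx_k.\,\varphi$ is true under $\mu$. In particular, $H_\Phi$ proves $\mathsf T$ if and only if $\Phi$ is true.*

*Proof.* We use downward induction on $i$. The terms $A_k$ and $A'_k$ have the same connectives in the same places. Rule var interprets $\wedge$ as conjunction, and Lemma 4 interprets $\vee$ as disjunction. At the leaves, $y_j$ matches $p_j$ exactly when $\mu(x_j)$ is true, and matches $q_j$ exactly when it is false.

For the induction step, note that every comparison below against the right-hand $1$ fails. Indeed, its left side is a disjunction, or a neutral value whose head is not the left-hand $1$. The comparison of $A_{i-1}$ with $A'_{i-1}$ is the $\circ_i$-combination of two comparisons.

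*First, $a$ against $b$.* This pairs $y_i$ with $p_i$. As $m$ against $1$ fails, Lemma 4 leaves $\Lambda z_i.(m\vee0)$ against $\Lambda q_i.(A'_i\vee1)$. This pairs $z_i$ with $q_i$. As $0$ against $1$ fails, we are left with $A_i$ against $A'_i$, under the renaming that sets $x_i$ to true.

*Second, $\Lambda\bar z_i.(0\vee a)$ against $b$.* This pairs $\bar z_i$ with $p_i$. As $0$ against $1$ fails, Lemma 4 leaves $a$ against $\Lambda q_i.(A'_i\vee1)$. This pairs $y_i$ with $q_i$. As $\Lambda z_i.(m\vee0)$ against $1$ fails, we are left with $A_i$ against $A'_i$, under the renaming that sets $x_i$ to false. ∎

When $\Phi$ is true and large enough, Lemma 5 and (∗) show that $\Pi_\Phi$ is $N$-tame for some $N=O(|\Phi|)$, since $N^2<2^M$.

### 5.3 The lower bounds

**Theorem 2.** *Given a problem and a run of the evaluator, it is PSPACE-complete to decide whether the resulting heap proves $\mathsf T$. Unless P = PSPACE, no conservative checker solves all $N$-tame problems in time polynomial in $N$. Both statements hold for simply typed terms over the constants $\mathtt{or}$ and $\mathtt{drop}$.*

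*Proof.* The heap has polynomial size and derivations have depth at most $2h$, so depth-first search uses polynomial space. Hardness is Lemma 5, applied to a run that produces $H_\Phi$.

Suppose that a conservative checker has a polynomial time bound on tame problems. Run it on $\Pi_\Phi$ for the time allowed by that bound, with $N=O(|\Phi|)$ as above. For large $\Phi$, this is less than $2^M$. If $\Phi$ is true, the checker answers, and by soundness of the rules it answers $\mathsf T$. If $\Phi$ is false, then by (∗) and Lemma 5 it cannot answer $\mathsf T$. This decides $\Phi$ in polynomial time. ∎

For checkers that tabulate judgments, no assumption is needed. We let them reuse a judgment any number of times. We also allow *weakening*: from $\alpha\sim_\rho\alpha':\mathsf T$, infer $\alpha\sim_\xi\alpha':\mathsf T$ for any $\xi\supseteq\rho$. Thus a table may record only the pairs of variables that a derivation really uses.

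**Theorem 3.** *For all large $k$ there is a simply typed, convertible, $O(k)$-tame problem with the following property. After any run of fewer than $2^k$ steps, every derivation of $\mathsf T$ for the roots contains at least $2^k$ distinct judgments, even if it uses weakening.*

*Proof.* Take $\Pi_\Phi$ for $\Phi=\forall x_1\cdots\forall x_k.\ \bigwedge_i(x_i\vee\neg x_i)$. By (∗), we can work in $H_\Phi$. The rules that conclude $\mathsf T$ are monotone in $\xi$. Weakening therefore derives nothing new, and the comparisons that fail in Lemma 5 also fail under smaller renamings.

Fix a derivation and a full assignment $\mu$. Every $\circ_i$ is $\wedge$, so the derivation contains both comparisons in each induction step of Lemma 5. Follow the one selected by $\mu(x_i)$. We arrive at a judgment $A_k\sim_{\rho_\mu}A'_k:\mathsf T$ with $\rho_\mu\subseteq\xi_\mu$.

Since this judgment is derivable, $\rho_\mu$ contains $(y_i,p_i)$ or $(y_i,q_i)$ for every $i$. Only one of these two pairs belongs to $\xi_\mu$. Hence $\rho_\mu$ determines $\mu$, and the $2^k$ judgments are distinct. ∎

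A checker that builds such derivations therefore takes time at least $2^k$, whatever its schedule. As $d=O(k)$ here, the bound $4^dh^2$ on the size of the table is optimal up to the base of the exponential.

## 6 Sharing with least renamings

### 6.1 Least renamings

Let $\mathcal D$ consist of the alignments, ordered by inclusion, and a greatest element $\top$. Subsets of alignments are alignments, so $\mathcal D$ is a lattice. The meet of two alignments is their intersection. Their join $\sqcup$ is their union if this is an alignment, and $\top$ otherwise. For $a\in\mathcal D$ and any renaming $\xi$, we write $a\sqsubseteq\xi$ if $a\ne\top$ and $a\subseteq\xi$.

An alignment $\rho$ is *valid* for $(\alpha,\alpha')$ if $\llbracket\alpha\rrbracket\theta\approx\llbracket\alpha'\rrbracket\theta'$, where $\theta,\theta'$ are injective maps on variables such that $\theta(y)=\theta'(y')$ exactly when $(y,y')\in\rho$. The choice of these maps does not matter.

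**Lemma 6.** *For any two channels there is an element $R(\alpha,\alpha')$ of $\mathcal D$ such that an alignment $\rho$ is valid if and only if $R(\alpha,\alpha')\sqsubseteq\rho$. This element is $\top$ or a subset of $\mathrm{sc}(\alpha)\times\mathrm{sc}(\alpha')$. The terms need not be normalizing.*

*Proof.* Call a variable *essential* in $t$ if it is free in every term convertible with $t$. Convertible terms have the same essential variables, and this notion commutes with injective renaming.

If $y$ is not essential in $t$, then $t\approx t_1$ for some $t_1$ without $y$. Hence $t[y:=I]\approx t_1[y:=I]=t_1\approx t$. Repeating this, we obtain a term $t^\circ\approx t$ whose free variables are exactly the essential variables of $t$.

Let $X$ and $X'$ be the sets of essential variables of $\llbracket\alpha\rrbracket$ and $\llbracket\alpha'\rrbracket$. They lie in the two scopes, so they are totally ordered. If no alignment is valid, put $R=\top$.

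Otherwise, let $\rho$ be valid. Then $\theta(X)=\theta'(X')$, so $\rho$ contains a bijection from $X$ to $X'$. This bijection preserves the order. There is only one such bijection, so it does not depend on $\rho$. Call it $R$.

Conversely, let $\rho_1\supseteq R$ be an alignment. Then $\rho_1\cap(X\times X')=R=\rho\cap(X\times X')$. So $\rho_1$ and $\rho$ identify the free variables of $\llbracket\alpha\rrbracket^\circ$ and $\llbracket\alpha'\rrbracket^\circ$ in the same way, and $\rho_1$ is valid too. ∎

To pass under two binders, we define a map $\mathrm{abs}_{y,y'}$ on $\mathcal D$. It sends an alignment $a$ to $a\setminus\{(y,y')\}$, provided that no remaining pair has first component $y$ or second component $y'$. In all other cases it returns $\top$. This map is monotone. If no pair of $\xi$ has first component $y$ or second component $y'$, then directly from the definition,

$$a\sqsubseteq\xi\cup\{(y,y')\}\iff\mathrm{abs}_{y,y'}(a)\sqsubseteq\xi.\tag{A}$$

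### 6.2 Computing bounds

For a function $Z$ from pairs of channels to $\mathcal D$, we attach the following *clauses* to a pair $(\alpha,\alpha')$. Clauses 1 to 6 require both channels to hold values.

| | Condition | Clause |
|---|---|---|
| 1 | two closures | $\mathrm{abs}_{y,y'}(Z(\delta,\delta'))$ |
| 2 | $[y\ s]$ and $[y'\ s']$, of equal arity | $\{(y,y')\}\sqcup\bigsqcup_iZ(s_i,s'_i)$ |
| 3 | any other two non-constant values | $\top$ |
| 4 | $\alpha$ holds $[c\ s]@\delta$ | $Z(\delta,\alpha')$ |
| 5 | $\alpha'$ holds $[c'\ s']@\delta'$ | $Z(\alpha,\delta')$ |
| 6 | the same constant, with equal arity | $\bigsqcup_iZ(s_i,s'_i)$ |
| 7 | $\alpha=\alpha'$ | $\{(y,y):y\in\mathrm{sc}(\alpha)\}$ |

**Lemma 7.** *For $Z=R$, the element $R(\alpha,\alpha')$ is equal to each applicable clause among 1 to 5, and is at most each applicable clause among 6 and 7.*

*Proof.* An element of $\mathcal D$ is determined by the alignments above it. We use Lemmas 1 and 6 throughout.

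By confluence, two neutral terms are convertible exactly when they have the same head, the same arity and convertible arguments. Also, a neutral term is not convertible with an abstraction. This gives clauses 2 and 3. Clauses 4 and 5 hold because unfolding preserves the denoted term up to conversion. Clauses 6 and 7 hold because conversion is a congruence.

For clause 1, let $\mathrm{sc}(\delta)=\sigma\cdot y$ and $\mathrm{sc}(\delta')=\sigma'\cdot y'$. The essential variables of $\lambda y.\llbracket\delta\rrbracket$ lie in $\sigma$, and likewise on the right. So both sides of the claimed equation are $\top$ or subsets of $\sigma\times\sigma'$, and it suffices to compare them with alignments $\rho\subseteq\sigma\times\sigma'$.

For such a $\rho$, the set $\rho\cup\{(y,y')\}$ is an alignment. It is valid for the bodies exactly when $\rho$ is valid for the abstractions. Now apply (A). ∎

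We define two functions by recursion on the child relation.

- The lower bound $L(\alpha,\alpha')$ is the join of the applicable clauses among 1 to 5, with $Z=L$. It is $\emptyset$ if none applies.
- The upper bound $U(\alpha,\alpha')$ is the meet of all applicable clauses, with $Z=U$. It is $\top$ if none applies.

By induction, each bound is $\top$ or a subset of $\mathrm{sc}(\alpha)\times\mathrm{sc}(\alpha')$. A judgment $\alpha\sim_\xi\alpha':B$ is *settled* if $B=\mathsf T$ and $U(\alpha,\alpha')\sqsubseteq\xi$, or if $B=\mathsf F$ and $L(\alpha,\alpha')\not\sqsubseteq\xi$.

**Lemma 8.** *Consider an instance of a comparison rule whose conclusion is reachable. If its premises are settled, then so is its conclusion.*

*Proof.* The local renaming is an alignment, by Lemma 2. So for elements $a_i$ that are $\top$ or subsets of $\mathrm{sc}(\alpha)\times\mathrm{sc}(\alpha')$,

$$\textstyle\bigsqcup_ia_i\sqsubseteq\xi\iff a_i\sqsubseteq\xi\text{ for all }i.\tag{J}$$

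For the verdict $\mathsf T$, it suffices to find one clause that is $\sqsubseteq\xi$, since $U$ is at most every clause. For $\mathsf F$, it suffices to find one among clauses 1 to 5 that is not, since $L$ is at least each of them.

For lam, use clause 1 with (A) and Lemma 2. For var, use clause 2 with (J). For clash, use clause 3, or clause 2 if the only defect is that $(y,y')\notin\xi$. For unfold, use clause 4 or 5. For const, use clause 6 with (J). For refl, use clause 7. ∎

**Theorem 4.** *In the heap produced by any run, $L$ and $U$ can be computed for all pairs of visible channels in $O(h^2d)$ operations. They have the following properties.*

1. *Soundness: $L\le R\le U$. In particular, the input terms are convertible if $U=\emptyset$ at the roots, and are not convertible if $L=\top$ at the roots.*
2. *Completeness for the rules: every derivable, reachable judgment is settled. In particular, $U=\emptyset$ at the roots if the heap proves $\mathsf T$, and $L=\top$ at the roots if it proves $\mathsf F$.*

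*Proof.* Claim 1 follows by induction from Lemma 7, since the clauses are monotone. Claim 2 follows from Lemma 8 by induction on derivations. The roots have empty scopes, so their bounds can only be $\emptyset$ or $\top$.

Represent an alignment as a sorted list of pairs of positions in the two scopes. By Lemma 1, positions do not change between a channel and its children. Meet, join and abs then take $O(d)$ operations. A pair $(\alpha,\alpha')$ requires a number of these that is linear in one plus the number of children of $\alpha$. Summing over all pairs gives the bound. ∎

The algorithm goes beyond the rules in just one place, namely the meet in the definition of $U$. We can have $a\cap b\sqsubseteq\xi$ although neither $a$ nor $b$ is contained in $\xi$. On the problem of Theorem 3, the two ways of proving $x_i\vee\neg x_i$ give $\{(y_i,p_i)\}$ and $\{(y_i,q_i)\}$. Their meet is empty, and the $2^k$ cases collapse into one.

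## 7 A lazy checker and its performance

It remains to choose which channels to evaluate. We want to stop working on a comparison once it has been answered for every renaming under which it is needed. We cannot list these renamings, so we keep a lower estimate $\mathit{lo}$ and an upper estimate $\mathit{hi}$ of them. The checker repeats the following *round*.

1. Compute $L$ and $U$. Answer $\mathsf T$ if $U=\emptyset$ at the roots, and $\mathsf F$ if $L=\top$ there.

2. Visit the pairs of channels from the roots downward, in topological order. The pair of roots is *requested* with $\mathit{lo}=\mathit{hi}=\emptyset$. A requested pair is *open* unless $U\sqsubseteq\mathit{lo}$ or $L\not\sqsubseteq\mathit{hi}$. An open pair requests every pair that occurs in its clauses. It passes on $\mathit{lo}$ and $\mathit{hi}$, adding $(y,y')$ in clause 1 and restricting to the new scopes. A pair with several requests takes the intersection of the sets $\mathit{lo}$ and the union of the sets $\mathit{hi}$.

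3. From each channel that has no value and belongs to an open pair, follow the chain of channels being waited for. By Lemma 1, it ends at a process that can step. Let each process found in this way make one step.

**Theorem 5.** *This checker is sound. If some run of $r$ steps produces a heap that proves a verdict, then the checker answers within $r+1$ rounds. If $h$ bounds the size of the visible graph during these rounds, it makes at most $rh$ evaluation steps, and its total time is polynomial in $n$, $r$ and $h$. In particular:*

- *it solves every $N$-tame problem in time polynomial in $N$;*
- *it always runs in time $n^{O(1)}2^{O(r)}$.*

*Proof.* Soundness is Theorem 4. Let $H^*$ be the heap produced by the given run, and fix a derivation of a verdict in $H^*$. We show that every round that does not answer performs a step of that run. This bounds the number of such rounds by $r$.

Let $H$ be the heap at the start of the round. We walk through the derivation from its conclusion, maintaining a judgment $\alpha\sim_\xi\alpha':B$ with two properties:

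- it is reachable in $H$, but not settled in $H$;
- its pair is requested, and its local renaming lies between $\mathit{lo}$ and $\mathit{hi}$.

Both hold at the roots. We claim that they imply that the pair is open. Recall that $R$ does not depend on the heap. By Theorem 4 applied to $H^*$, we have $R\sqsubseteq\xi$ if $B=\mathsf T$, and $R\not\sqsubseteq\xi$ if $B=\mathsf F$.

If $B=\mathsf T$, then in $H$ we have $U\not\sqsubseteq\xi$ because the judgment is not settled, and $L\sqsubseteq\xi$ because $L\le R$. If $B=\mathsf F$, then $L\sqsubseteq\xi$ because the judgment is not settled, and $U\not\sqsubseteq\xi$ because $R\le U$. In both cases $U\not\sqsubseteq\mathit{lo}$ and $L\sqsubseteq\mathit{hi}$, which proves the claim.

The judgment is not derived by refl, since it would then be settled. So both channels have values in $H^*$. If both have values in $H$, the same rule instance applies in $H$, and by Lemma 8 one of its premises is not settled. The pair of this premise is requested. By Lemma 2, its local renaming again lies between its $\mathit{lo}$ and $\mathit{hi}$. We continue with this premise.

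The walk is finite. It therefore ends at an open pair with a channel that has a value in $H^*$ but not in $H$. The next step of this channel belongs to the given run. If that step waits for another channel, then the latter also has a value in $H^*$ but not in $H$. Following the chain, we see that part 3 performs a step of the given run.

As for the cost, a round spends $O(h^2d)$ operations in part 1 and $O(h^2d^2)$ in part 2, where $d\le h$. It makes at most $h$ evaluation steps. In $r$ rounds, the stack of a process grows to length at most $r$, and the argument list of a value to length at most $r^2$. So the heap has size polynomial in $n,r,h$, and part 3 takes polynomial time.

On an $N$-tame problem we can take $r\le N$. By induction on the rounds, the checker has made at most $N^2$ steps at the start of each round, so $h\le N$. In general, a round at most triples the number of channels, so $h\le n\,2^{O(r)}$. ∎

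Theorems 2 and 5 concern the same class of problems. On tame problems, polynomial time is impossible for conservative checkers unless P = PSPACE, and it is achieved by ours.

There is also a consequence for certificates. CL, §12, suggests recording unfolding decisions so that a conversion can be rechecked later. By Theorem 3, a record with one entry for each distinct judgment can be exponentially long in $r$. By Theorem 4, it is enough to record the $r$ evaluation steps. A verifier can replay them and compute $L$ and $U$ in time polynomial in $n+r$.

## 8 Related work

### 8.1 Comparing shared terms

The evaluator, the first five comparison rules and the proposal to share comparison processes are due to Courant and Leroy [2026]. Their running time is bounded exponentially in the size of a smallest proof. Theorem 5 gives a guarantee of the same kind in terms of evaluation steps, together with a polynomial bound when the visible graph stays small.

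Equality of shared lambda-terms was shown to be decidable in quadratic time by Accattoli and Dal Lago [2012], in time $O(n\log n)$ by Grabmayer and Rochel [2014], and in linear time by Condoluci et al. [2019]. Maziarz et al. [2021] and Blaauwbroek et al. [2024] give hashing schemes modulo α-equivalence. The latter also discuss the false matches that arise when open subterms are compared out of context.

In all of this work, each node stands for one syntactic term. Our graphs have unevaluated nodes, and nodes with both a folded and an unfolded reading. Theorem 2 shows that this changes the complexity of the problem.

### 8.2 Supports and e-graphs

The ingredients of Lemma 6 are known. Essential variables are least supports in the sense of nominal sets [Pitts 2013]. Recording the variables of a term by an order-preserving embedding is the co-de Bruijn representation [McBride 2018]. Slotted e-graphs [Schneider et al. 2025] discard a variable when an equation shows it to be redundant. Lifting e-graphs [Zucker 2026] do so with ordered variables, and are the closest precedent for our use of intersection.

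What we add is that the renamings met by the lazy checker always respect one order on variables. This yields two-sided bounds on a least renaming, and a polynomial algorithm that subsumes a PSPACE-complete search.

### 8.3 Proof search

Proof complexity distinguishes searching for proofs in a given system from searching in a stronger one [Atserias and Bonet 2004]. For resolution, the first task is NP-hard [Atserias and Müller 2020]. Our results make a similar distinction, with the size of the evaluated graph in place of the size of a proof.

## 9 Conclusions and further work

One comparison record for each pair of channels is enough for a lazy convertibility checker. The record cannot be a Boolean that ignores the renaming. Unless P = PSPACE, it also cannot be any polynomial-time summary of exactly what the rules prove. Two bounds on a least renaming suffice. For an implementation that only needs to restore soundness, it is enough to guard the identity shortcut as in refl, and to include the local renaming in the key of shared processes.

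Several questions remain. Our checker recomputes its bounds at each round, and we have neither implemented nor mechanized it. The bound $O(h^2d)$ is also some way from the linear bound known for fully evaluated graphs. Union-find techniques might close this gap. Finally, η-conversion introduces variables that lie outside the forest of scopes, so extending least renamings to it requires a further argument.
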